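# Sharp Bounds on the Kronecker Decoupling Error of Layer-Wise Hessians for Cross-Entropy Loss in Deep Random Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The curvature of a neural network is usually handled one layer at a time, with the Hessian of each layer replaced by a Kronecker product of two small matrices. The decoupling conjecture of Wu et al. asserts that this replacement has a small relative error in spectral norm. Its theoretical support has been limited to the leading eigenspace of two-layer random ReLU networks with synthetic inputs.

We determine the order of the error for Gaussian-initialized networks of any fixed depth. The analysis allows smooth or ReLU activations, arbitrary labels, and any distribution of unit-norm inputs with non-vanishing total variance. For every weight matrix between two hidden layers of width $N$, the error is bounded above and below by constant multiples of $\gamma+N^{-1/2}$, where $\gamma$ is the root mean square inner product of two centered samples. Decoupling is therefore asymptotically exact if and only if the centered samples become orthogonal.

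In that same regime, the Kronecker approximation of the Gauss–Newton matrix underestimates the curvature in some direction by a diverging factor. For the first layer with whitened inputs the conjecture is false: in wide ReLU networks with at least three hidden layers and high input dimension, the relative error exceeds $1/2$. The analysis starts from closed forms for the first two traces of the error matrix and the Wolkowicz–Styan bound.

## I. Introduction

Second-order optimizers and Laplace approximations need the Hessian of a neural network, which is far too large to store. Its block for one layer is an average of Kronecker products, $H=\langle M\otimes xx^\top\rangle$. Here $x$ is the input to the layer, $M$ is the Hessian with respect to its pre-activations, and $\langle\cdot\rangle$ averages over the data. The usual remedy is to average the two factors separately, which gives $K=\langle M\rangle\otimes\langle xx^\top\rangle$. This step underlies K-FAC [2]. Wu et al. [1] formulated the *decoupling conjecture*, according to which $\|H-K\|/\|H\|$ is small, and used it to explain several observed features of Hessian eigenvectors.

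The two factors are functions of the same sample, so there is no independence to appeal to. The theorem in [1] treats a random ReLU network with one hidden layer and Gaussian-type inputs of diverging dimension, and it concerns leading eigenspaces. It leaves open whether decoupling survives depth, which data it requires, and how large the error is.

We answer these questions with an idea of Omae et al. [3]. They computed the traces of a cross-entropy Hessian and of its square in terms of inner products between samples, and converted them into an eigenvalue bound through the Wolkowicz–Styan inequality [4]. We apply this procedure to $H-K$. The resulting formula involves only pairs of samples, so it remains tractable at any depth. We then construct two directions on which the bound is attained up to a constant.

The main result is that the relative error has order $\gamma+N^{-1/2}$. We also obtain the eigenspace statement of [1] at any depth and with a rate, a limitation of K-FAC as a preconditioner, and a counterexample to the conjecture with an explicit constant. These results concern random initialization. For trained weights we prove only a one-sided bound.

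## II. Related works

Kronecker factorization of layer-wise curvature goes back to Heskes [5] and to Martens and Grosse [2]. It was later applied to Gauss–Newton matrices [6] and Laplace approximations [7]. Martens and Grosse expressed the entries of the error through third and fourth cumulants, which does not give the size of its spectral norm. Papyan [8] found that class structure degrades the approximation and proposed a class-wise correction. Karakida and Osawa [9] showed that K-FAC can train wide networks quickly. Benzing [10] gave experimental evidence that its success is not due to its accuracy as a second-order method. Morwani et al. [11] related Shampoo to the best Kronecker approximation in Frobenius norm.

Other work studies curvature at random initialization. Karakida et al. [12], [13] computed the first two spectral moments of the Fisher matrix of deep networks with Gaussian inputs and identified its outliers. Dong et al. [14] quantified the near-block-diagonal structure of the Hessian for one hidden layer; see also [15]. To our knowledge, no earlier work gives matching upper and lower bounds for the decoupling error.

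Several of our tools are borrowed. The two-trace strategy comes from [3]. Our expression for the squared trace is an instance of the Hilbert–Schmidt independence criterion [16]. The kernel recursions are those of [17], [18], and the conditioning argument for the backward pass is standard [19], [20]. Linearizing an inner-product kernel around the typical overlap is in the spirit of El Karoui [21]. We prove the versions that we need.

## III. Model and Loss Function

### A. Multilayer Neural Network

The network has $L$ hidden layers of width $N$ and $c\ge2$ outputs. For a unit vector $s\in\mathbb R^d$, let $x_0=s$ and
$$
h_j=W_jx_{j-1}+b_j,\qquad x_j=\frac{\phi(h_j)}{\sqrt N}\quad(1\le j\le L),\qquad z=Vx_L. \tag{1}
$$
All parameters are independent. The entries of $W_j$ and $V$ are $\mathcal N(0,1)$, and those of $b_j$ are $\mathcal N(0,\sigma_b^2)$ with $\sigma_b\ge0$. "Layer $j$" means the pair $(W_j,b_j)$.

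The activation $\phi$ is either $C^2$ with bounded $\phi'$ and $\phi''$, or a positive multiple of ReLU. For ReLU we use the conventions $\phi'(0)=0$ and $\phi''=0$. With $D_j=\operatorname{diag}\phi'(h_j)$, the Jacobians $P_j=\partial z/\partial x_j$ and $J_j=\partial z/\partial h_j$ satisfy
$$
P_L=V,\qquad J_j=P_jD_j/\sqrt N,\qquad P_{j-1}=J_jW_j. \tag{2}
$$

### B. Cross-Entropy Loss

A sample consists of an input $s$ and a one-hot label $q$. Their joint law may be a population law or an empirical one. A prime marks a quantity evaluated at an independent second sample. The bracket $\langle\cdot\rangle$ averages over all samples inside it, and a bar also denotes a data average. The symbol $\mathbb E$ and all probabilities refer to the parameters. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms.

The loss is $-\langle q^\top\log p\rangle$, where $p=\operatorname{softmax}(z)$. Fix a layer $\ell\le L$ and put
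$$
x=x_{\ell-1},\qquad y=x-\bar x,\qquad S=\langle yy^\top\rangle,\qquad J=J_\ell .
$$
The Hessian of a single loss term with respect to $h_\ell$ is
$$
M=J^\top AJ+R,\qquad A=\operatorname{diag}(p)-pp^\top,\qquad R=\sum_{i=1}^c(p_i-q_i)\nabla^2_{h_\ell}z_i. \tag{3}
$$
Note that $0\preceq A\preceq I$ and $A\mathbf 1=0$. The Hessian with respect to $W_\ell$ and its decoupled version are
$$
H=\langle M\otimes xx^\top\rangle,\qquad K=\langle M\rangle\otimes\langle xx^\top\rangle. \tag{4}
$$
As bilinear forms on matrices, $H[U_1,U_2]=\langle(U_1x)^\top MU_2x\rangle$ and $K[U_1,U_2]=\langle(U_1x')^\top MU_2x'\rangle$.

Replacing $M$ by $J^\top AJ$ in (4) gives the Gauss–Newton matrix $G$ and its K-FAC approximation $K_G$. For ReLU, $H=G$ and $K=K_G$. The quantity in the conjecture is
$$
\varepsilon=\|H-K\|/\|H\|. \tag{5}
$$
It is unchanged if the factors $N^{-1/2}$ in (1) are absorbed into the weights.

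### C. Assumptions

Let $Z\sim\mathcal N(0,1)$ and $b\sim\mathcal N(0,\sigma_b^2)$ be independent. Put $v_0=1$ and
$$
v_j=\mathbb E\,\phi(\sqrt{v_{j-1}}Z+b)^2,\qquad \psi_j(t)=\mathbb E\,\phi(\sqrt{v_{j-1}}Z+t). \tag{6}
$$

**(A1)** For $1\le j\le L$, the numbers $\mathbb E\psi_j(b)^2$, $\mathbb E\psi_j'(b)^2$ and $\mathbb E\psi_j''(b)^2$ are positive.

When $\sigma_b>0$, this holds for every non-affine $\phi$, including Sigmoid and Tanh. When $\sigma_b=0$, it holds for ReLU, SoftPlus and GELU. See Appendix A-A.

**(A2)** The input covariance $S_0$ satisfies $\operatorname{tr}S_0=1-|\bar s|^2\ge\tau$ for a fixed $\tau>0$.

We measure the orthogonality of the data by
$$
\gamma=\|S_0\|_F=\big\langle\big((s-\bar s)^\top(s'-\bar s)\big)^2\big\rangle^{1/2},\qquad \eta=\gamma+N^{-1/2}. \tag{7}
$$

A statement containing a constant $C$ holds *with high probability* (w.h.p.) if, for each $\delta>0$, there is $C=C(\phi,\sigma_b,L,c,\tau,\delta)$ such that it holds with probability at least $1-\delta$ whenever $N\ge C$. The constant does not depend on $d$, on the number of samples, or otherwise on the data.

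## IV. The Main Theorem

### A. Size of the Decoupling Error

**Theorem 1.** Assume (A1) and (A2), and let $2\le\ell\le L$. Then w.h.p.
$$
\frac1C\Big(\gamma+\frac1{\sqrt N}\Big)\le\varepsilon\le C\Big(\gamma+\frac1{\sqrt N}\Big). \tag{8}
$$
The upper bound also holds for $\ell=1$ if $|\bar s|\ge\tau$.

*Proof.* See Appendices B-G and B-H. ∎

Consider any sequence of data laws satisfying (A2), with $N\to\infty$. For $\ell\ge2$, the error tends to zero in probability if and only if $\gamma\to0$. No relation among width, dimension and sample size is needed. For a fixed dataset, increasing the width never removes the error.

### B. Leading Eigenspace

Let $\lambda_1\ge\lambda_2\ge\cdots$ denote eigenvalues. Let $\Pi_H$ and $\Pi_K$ project onto the leading $c-1$ eigenvectors of $H$ and $K$.

**Theorem 2.** Under the conditions of the upper bound in Theorem 1, w.h.p.
$$
\lambda_{c-1}(H)\ge\frac1C,\qquad \lambda_c(H)\le C\Big(\gamma+\sqrt{\frac{\log N}{N}}\Big),\qquad \|\Pi_H-\Pi_K\|\le C\eta. \tag{9}
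$$
Moreover, each of the leading $c-1$ unit eigenvectors of $H$ lies within Frobenius distance $C\sqrt\eta$ of a matrix of the form $u\bar x^\top$.

*Proof.* See Appendix B-I. ∎

This establishes, at every fixed depth, the eigenspace agreement and the nearly rank-one eigenvectors reported in [1].

### C. Relationship between the Decoupling Error and Preconditioning

An accurate preconditioner should satisfy $G\preceq\Lambda K_G$ with a moderate $\Lambda$. A small value of $\varepsilon$ rules this out.

**Theorem 3.** Assume (A1) and (A2), and let $2\le\ell\le L$. Then w.h.p. there is a matrix $U$ with
$$
G[U,U]\ge1/C,\qquad K_G[U,U]\le C\eta^2. \tag{10}
$$
Consequently, $G\preceq\Lambda K_G$ implies $\Lambda\varepsilon^2\ge1/C$.

*Proof.* See Appendix B-J. ∎

### D. Failure for Whitened Inputs

The condition on $\bar s$ in the first layer cannot be dropped.

**Theorem 4.** Let $\phi(t)=\sqrt2\max(t,0)$, $\sigma_b=0$ and $\ell=1$. Suppose that $\bar s=0$ and $S_0=I/d$, with $d\ge2$. There are explicit numbers $2/\pi=\theta_1<\theta_2<\cdots$, with $\theta_3>1$, such that for $N\ge N_0(d,L,c,\delta)$, with probability at least $1-\delta$,
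$$
\frac{\|H-K\|}{\|K\|}\ge\theta_L-Cd^{-1/4},\qquad \varepsilon\ge\frac{\theta_L}{1+\theta_L}-Cd^{-1/4}. \tag{11}
$$
Here $C=C(L,c,\delta)$.

*Proof.* See Appendices A-B and B-K. ∎

In high dimension, the error thus exceeds $0.38$ with one hidden layer and $1/2$ with three or more. This applies to every whitened distribution, including the uniform distribution on the sphere. It refutes the conjecture as a claim about all layers and all data.

## V. Key Ingredients for the Main Theorem

For a function $Q$ of two samples, put $\|Q\|_\mu=\langle Q^2\rangle^{1/2}$. Let $Q^\circ$ be $Q$ centered in each argument. The map $Q\mapsto Q^\circ$ is an orthogonal projection that annihilates functions of a single sample.

For a random quantity $T$, the notation $T=O(t)$ means that $(\mathbb E\|T\|^r)^{1/r}\le C_rt$ for every $r\ge1$, uniformly in the inputs. Such bounds multiply by Hölder's inequality and pass through data averages by Minkowski's inequality. They imply $\|T\|\le Ct$ w.h.p.

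### A. Two Traces of the Error Matrix

The first two propositions hold for arbitrary weights. In them, $M$ is any symmetric matrix function of the sample, and $\Delta=\langle M\otimes xx^\top\rangle-\langle M\rangle\otimes\langle xx^\top\rangle$ has size $D\times D$.

**Proposition 1.** We have
$$
\operatorname{tr}\Delta=\big\langle\operatorname{tr}M\,\big(|x|^2-\langle|x|^2\rangle\big)\big\rangle,\qquad 
\operatorname{tr}\Delta^2=\big\langle\operatorname{tr}(MM')\,\big((x^\top x')^2\big)^\circ\big\rangle. \tag{12}
$$
With $m=\operatorname{tr}\Delta/D$ and $\sigma^2=\operatorname{tr}\Delta^2/D-m^2$,
$$
\|\Delta\|\le|m|+\sqrt{D-1}\,\sigma\le(\operatorname{tr}\Delta^2)^{1/2}. \tag{13}
$$

**Proposition 2.** We have
$$
\|\Delta\|\le\|S\|^{1/2}\big\langle\|M-\bar M\|^2|x+\bar x|^2\big\rangle^{1/2}. \tag{14}
$$

*Proofs.* See Appendix B-A. ∎

### B. Inner Products between Samples

Call a function on $[-1,1]$ *admissible* if it is a power series with nonnegative, summable coefficients. Write $\rho=s^\top s'$, and let $\mathbb E_V$ average over $V$ only.

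**Proposition 3.** There are admissible functions $k_0,\dots,k_L$, $B_1,\dots,B_L$ and $\alpha$, depending only on $\phi,\sigma_b,L,c$, with the following properties. They satisfy $k_j(1)=v_j$ and $k_j'(0)>0$, and for $j\ge1$ also $k_j(0)>0$ and $B_j(0)>0$. For all unit inputs,
$$
x_j^\top x_j'=k_j(\rho)+O(N^{-1/2}). \tag{15}
$$
For each fixed $\rho_0<1$, uniformly over $|\rho|\le\rho_0$,
$$
J_jJ_j'^\top=B_j(\rho)I_c+O(N^{-1/2}),\qquad \mathbb E_V\operatorname{tr}(AA')=\alpha(\rho)+O(N^{-1/2}). \tag{16}
$$

*Proof.* See Appendix B-B. ∎

**Proposition 4.** There is $\rho_0=\rho_0(\tau)<1$ such that, for every admissible $f$,
$$
\langle\mathbf 1_{|\rho|>\rho_0}\rangle\le C_\tau\gamma^2,\qquad f'(0)\,\gamma\le\|f(\rho)^\circ\|_\mu\le C_{f,\tau}\,\gamma. \tag{17}
$$

*Proof.* See Appendix B-C. ∎

Let $S_J$ be the covariance of $\operatorname{vec}J$ over the data.

**Proposition 5.** For every $\ell$,
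$$
\|S\|_F=O(\eta),\qquad\|S_J\|_F=O(\eta). \tag{18}
$$
For $\ell\ge2$, w.h.p.
$$
|\bar x|\ge1/C,\qquad\operatorname{tr}S\ge1/C,\qquad\|S\|_F\ge\eta/C. \tag{19}
$$

*Proof.* See Appendix B-D. ∎

### C. Test Directions

The lower bounds rest on the fact that the centered input $y$ of a layer can be read linearly from its backward Jacobian $J$. Fix a unit vector $e\in\mathbb R^c$ orthogonal to $\mathbf 1$.

**Proposition 6.** There is $\Gamma\in\mathbb R^{N\times c}$, not depending on the sample, with
$$
\|\Gamma\|=O(1),\qquad J\Gamma=I_c+O(N^{-1/2}). \tag{20}
$$
For $\ell\ge2$ there are also $g\in\mathbb R^N$ and $X\in\mathbb R^{N\times N}$, not depending on the sample, with
$$
g^\top x=1+O(N^{-1/2}),\qquad JX\zeta=(y^\top\zeta)\,e+O(N^{-1/2}). \tag{21}
$$
The second estimate is uniform over unit vectors $\zeta$ determined by the layers below $\ell$. The vector $g$ is determined by those layers and satisfies $|g|=O(1)$. Finally, $\|XS\|_F\le C\|S\|_F$ w.h.p.

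*Proof.* See Appendix B-E. ∎

**Proposition 7.** Let $w(s)\ge0$ satisfy $w=O(1)$ and not depend on $V$. Then w.h.p.
$$
u^\top\langle wA\rangle u\ge\big(\langle w\rangle-N^{-2}\big)|u|^2/C\qquad\text{for all }u\perp\mathbf 1. \tag{22}
$$

*Proof.* See Appendix B-F. ∎

## VI. Discussion

For $\ell\ge2$, the proofs show that $\|G-K_G\|$ and $\|G-K_G\|_F$ both have order $\eta$. The Wolkowicz–Styan bound (13) is therefore tight up to a constant for this $N^2\times N^2$ matrix. The reason is that a constant fraction of the error lies in a single coupling. It links a direction in which both factors are nearly constant to a direction that records their covariance.

This also reconciles Theorems 1 and 3. When $\gamma$ is small, the means of $x$ and $J$ create $c-1$ large eigenvalues, and the Kronecker product reproduces them. The dependence between $x$ and $J$ remains strong, but it is confined to directions of small curvature. The spectral norm hardly sees those directions, whereas undamped preconditioning magnifies them. Whitening removes the mean of $x$, and Theorem 4 shows that the dependence then appears at leading order.

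For $n$ training points, $S_0$ has rank at most $\min(n,d)$, so $\gamma\ge\tau/\sqrt{\min(n,d)}$. The best possible order in (8) is thus $\min(n,d,N)^{-1/2}$. At the other extreme, $\gamma\ge\|S_0\|$, so one direction of large variance prevents decoupling. A direction separating two classes is an example, in line with the observations of [8].

The results have several limits. We have not tracked the dependence of the constants on $L$ and $c$. Inputs are normalized, the output matrix $V$ is not treated, and Sigmoid and Tanh networks without biases violate (A1). For trained networks, Proposition 2 gives a sufficient condition for a small error, and $\|S\|$ can be bounded from $\operatorname{tr}S$ and $\operatorname{tr}S^2$ by [4]. We do not prove a converse for trained networks.

## VII. Conclusion

Two traces determine the order of the decoupling error in deep random networks. Between hidden layers it is $\gamma+N^{-1/2}$, so decoupling holds asymptotically exactly when the centered samples become orthogonal. The conjecture fails for a first layer with whitened inputs, and a small error between hidden layers is incompatible with a constant-factor bound $G\preceq\Lambda K_G$. Extending the lower bound to networks that have learned features remains open.

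## Appendix A: Activation Functions

### A. Verification of (A1)

Gaussian integration by parts gives
$$
\psi_j'(t)=\mathbb E\,\phi'(\sqrt{v_{j-1}}Z+t),\qquad \psi_j''(t)=v_{j-1}^{-1/2}\,\mathbb E\,Z\phi'(\sqrt{v_{j-1}}Z+t).
$$
Both functions are bounded and continuous.

Suppose $\sigma_b>0$. If one of the expectations in (A1) vanishes, then $\psi_j''\equiv0$. Gaussian convolution fixes affine functions and is injective on functions of linear growth. Hence $\phi$ is affine.

Suppose $\sigma_b=0$. ReLU, SoftPlus and GELU all have odd part $t/2$, so $\psi_j'(0)=1/2$. Their even parts are positive and strictly increasing on $(0,\infty)$. Hence $\psi_j(0)>0$ and $\psi_j''(0)>0$. Positive multiples are handled in the same way.

### B. ReLU Activation

For $\phi(t)=\sqrt2\max(t,0)$ and $\sigma_b=0$, the functions defined in Appendix B-B are given by the arc-cosine formulas [17]:
$$
k_j=\kappa_1\circ k_{j-1},\qquad B_1=\prod_{j=0}^{L-1}\kappa_0\circ k_j,
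$$
$$
\kappa_0(\rho)=1-\frac{\arccos\rho}{\pi},\qquad\kappa_1(\rho)=\frac{\sqrt{1-\rho^2}}{\pi}+\rho\,\kappa_0(\rho).
$$
We have $B_1(1)=1$, $\kappa_1'=\kappa_0$ and $\kappa_0'\ge1/\pi$. With $r_j=k_j(0)$, define
$$
\theta_L=\frac{B_1'(0)}{B_1(0)}=\sum_{j=0}^{L-1}\frac{\kappa_0'(r_j)}{\kappa_0(r_j)}\prod_{i<j}\kappa_0(r_i).
$$
All terms are positive, and the first is $2/\pi$. Next, $r_1=1/\pi$ and $0.60<\kappa_0(r_1)<0.61$. Also $r_2=0.493\ldots<1/2$, so $\kappa_0(r_2)<2/3$. Therefore
$$
\theta_3\ge\frac1\pi\Big(2+\frac{0.5}{0.61}+0.45\Big)>1.04.
$$

## Appendix B: Proofs

### A. Proofs for Eqs. (12)–(14)

Put $T=xx^\top-\langle xx^\top\rangle$, so that $\Delta=\langle M\otimes T\rangle$. Eq. (12) follows from
$$
\operatorname{tr}(M\otimes T)=\operatorname{tr}M\operatorname{tr}T,\qquad \operatorname{tr}\big((M\otimes T)(M'\otimes T')\big)=\operatorname{tr}(MM')\operatorname{tr}(TT'),
$$
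together with $\operatorname{tr}(TT')=((x^\top x')^2)^\circ$.

The Wolkowicz–Styan inequality [4] states that $\lambda_1(\Delta)\le m+\sqrt{D-1}\,\sigma$ for a real symmetric matrix. Applying it to $\pm\Delta$ gives the first inequality in (13). The second is the Cauchy–Schwarz inequality, since $\operatorname{tr}\Delta^2=D(m^2+\sigma^2)$.

For (14), let $\|U\|_F=1$. The matrix $M-\bar M$ is symmetric and has mean zero, so
$$
\Delta[U,U]=\langle(Ux)^\top(M-\bar M)Ux\rangle=\langle(Uy)^\top(M-\bar M)U(x+\bar x)\rangle.
$$
Apply the Cauchy–Schwarz inequality and $\langle|Uy|^2\rangle\le\|S\|$. ∎

### B. Proofs for Eqs. (15) and (16)

We repeatedly use the following consequence of the Marcinkiewicz–Zygmund inequality. If $\xi_a$ are independent, centered and $O(1)$, then $\sum_at_a\xi_a=O(|t|)$ for every fixed vector $t$.

**The limiting functions.** Let $k_0(\rho)=\rho$. Let $(h,h')$ be centered Gaussian with variances $v_{j-1}+\sigma_b^2$ and covariance $k_{j-1}(\rho)+\sigma_b^2$. Define
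$$
k_j(\rho)=\mathbb E\,\phi(h)\phi(h'),\qquad\dot k_j(\rho)=\mathbb E\,\phi'(h)\phi'(h'),\qquad B_j=\prod_{i=j}^L\dot k_i.
$$
Let $\alpha(\rho)$ be the expectation of $\operatorname{tr}(AA')$ when the $c$ pairs $(z_i,z_i')$ are independent centered Gaussians with variances $v_L$ and covariance $k_L(\rho)$.

By Mehler's formula, each of these expectations is a power series in the correlation with nonnegative, summable coefficients. Induction shows that all the functions are admissible. The same expansion gives $k_j'=\dot k_j\,k_{j-1}'$.

At covariance $\sigma_b^2$, the first two expectations equal $\mathbb E\psi_j(b)^2$ and $\mathbb E\psi_j'(b)^2$. Since $k_{j-1}(0)\ge0$, monotonicity and (A1) give $k_j(0)>0$ and $\dot k_j(0)>0$. The stated positivity properties follow.

**Forward pass.** Given the layers below $j$, the product $x_j^\top x_j'$ is an average of $N$ independent copies of $\phi(h)\phi(h')$. The covariance matrix of $(h,h')$ is now the Gram matrix of $x_{j-1},x_{j-1}'$ plus $\sigma_b^2\mathbf 1\mathbf 1^\top$.

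Because $\phi$ is Lipschitz, $\mathbb E\phi(h)\phi(h')$ is locally Lipschitz in the two standard deviations. It is also Lipschitz in the correlation on all of $[-1,1]$, because its derivative is $\mathbb E\phi'(h)\phi'(h')$ times the two standard deviations. As a function of the covariance matrix, it is therefore locally Lipschitz where the diagonal is positive, and it has polynomial growth everywhere. Eq. (15) follows by induction. Taking $s'=s$ gives $|x_j|^2=v_j+O(N^{-1/2})$.

For $|\rho|\le\rho_0$ we have $|k_j(\rho)|\le k_j(\rho_0)<v_j$. The limiting covariance matrices thus lie in a compact set of positive definite matrices. Near such a set, the Gaussian expectation of any bounded measurable function is smooth in the covariance. This proves the second part of (16), and also
$$
\frac1N\sum_a\phi'(h_{j,a})\phi'(h_{j,a}')=\dot k_j(\rho)+O(N^{-1/2}). \tag{23}
$$

**Backward pass.** By (2), $P_j=VQ_j$, where $Q_j$ is a product of matrices $D_iW_i/\sqrt N$ with $i>j\ge1$. Each of these $W_i$ is $N\times N$, so $\|W_i\|=O(\sqrt N)$. Hence $Q_j$ does not depend on $V$, and
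$$
\sup_s\|Q_j\|=O(1),\qquad\sup_s\|J_j\|=O(1). \tag{24}
$$
Define reference matrices $\hat P_j,\hat J_j$ by (2), with $D_i$ replaced by $\operatorname{diag}\psi_i'(b_i)$. They do not depend on the input, and they obey the same bounds. Set $J_{L+1}=\hat J_{L+1}=I_c$.

**Lemma 1.** Let a star denote either a second input or the reference matrices. If $t\in\mathbb R^N$ is determined by layers $1,\dots,j$, then
$$
\frac1NP_j\operatorname{diag}(t)P_j^{*\top}=\Big(\frac1N\sum_at_a\Big)J_{j+1}J_{j+1}^{*\top}+\frac{|t|}{N}\,O(1). \tag{25}
$$

*Proof.* Condition on layers $1,\dots,j$. For $j=L$, the left side is a weighted average over the independent columns of $V$, and the claim follows from the moment inequality above.

For $j<L$, write $W=W_{j+1}$. Let $\Pi$ project onto the span of $x_j$ and, if there is a second input, $x_j'$. Take an independent copy $W^\dagger$ of $W$ and set $\tilde W=W(I-\Pi)+W^\dagger\Pi$. The matrices $J_{j+1}$ and $J_{j+1}^*$ depend on $W$ only through $W\Pi$. Thus $\tilde W$ is standard Gaussian and independent of them. We have
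$$
P_j=J_{j+1}\tilde W+E,\qquad E=J_{j+1}(W-W^\dagger)\Pi,
$$
and a corresponding decomposition of $P_j^*$.

For a unit vector $u$ in the range of $\Pi$,
$$
Eu=V\big[Q_{j+1}D_{j+1}(W-W^\dagger)u/\sqrt N\big].
$$
The bracket is independent of $V$ and has norm $O(1)$. Since $\Pi$ has rank at most two, $\|E\|_F=O(1)$. Likewise $\|E^*\|_F=O(1)$.

Let $\tilde w_a$ be the columns of $\tilde W$. The term $N^{-1}\sum_at_a(J_{j+1}\tilde w_a)(J_{j+1}^*\tilde w_a)^\top$ has the conditional mean displayed in (25), and its fluctuation is $O(1)|t|/N$. A cross term has norm at most
$$
N^{-1}\|E\|_F\Big(\sum_at_a^2|J_{j+1}^*\tilde w_a|^2\Big)^{1/2}=O(1)|t|/N.
$$
The remaining term is at most $\|E\|_F\|E^*\|_F|t|/N$. ∎

Apply the lemma with $t_a=\phi'(h_{j,a})\phi'(h_{j,a}')$, for which the left side of (25) is $J_jJ_j'^\top$. Eq. (23) and downward induction on $j$ give the first part of (16). ∎

### C. Proof for Eq. (17)

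Put $r=(s-\bar s)^\top(s'-\bar s)$, so that $r=r^\circ$ and $\|r\|_\mu=\gamma$.

If $s'=s$, then $r\ge(1-|\bar s|)^2\ge\tau^2/4$. If $s'=-s$, then $r=|\bar s|^2-1\le-\tau$. Moreover, $r$ is 2-Lipschitz in $s'$. Define $\rho_0$ by $\sqrt{2-2\rho_0}=\tau^2/16$. Then $|\rho|>\rho_0$ implies $|r|\ge\tau^2/8$, and Markov's inequality gives the first claim.

Choose $\tilde f\in C^2(\mathbb R)$ that agrees with $f$ on $[-\rho_0,\rho_0]$ and is bounded together with its first two derivatives. By the first claim, $\|f(\rho)-\tilde f(\rho)\|_\mu\le C\gamma$.

Write $\rho=a+u+u'+r$, where $a=|\bar s|^2$ and $u=\bar s^\top(s-\bar s)$. The derivative bounds give
$$
\big|\tilde f(\rho)-\tilde f(a+u)-\tilde f(a+u')+\tilde f(a)\big|\le C(|r|+|uu'|).
$$
Centering annihilates the last three terms on the left. Also $\|uu'\|_\mu=\bar s^\top S_0\bar s\le\gamma$. This proves the upper bound.

For the lower bound, write $f(\rho)=\sum_nf_n\rho^n$. Then
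$$
\gamma\,\|f(\rho)^\circ\|_\mu\ge\langle f(\rho)\,r\rangle=\sum_nf_n\big\|\langle s^{\otimes n}\otimes(s-\bar s)\rangle\big\|_F^2\ge f_1\gamma^2. \qquad∎
$$

From now on, $\rho_0$ has this value. The errors in (16) are $O(N^{-1/2})$ for $|\rho|\le\rho_0$, and they are $O(1)$ elsewhere by (24). Eq. (17) and Minkowski's inequality therefore give
$$
\big\|\,\|JJ'^\top-B_\ell(\rho)I\|\,\big\|_\mu=O(\eta),\qquad\|\mathbb E_V\operatorname{tr}(AA')-\alpha(\rho)\|_\mu=O(\eta). \tag{26}
$$

### D. Proofs for Eqs. (18) and (19)

We have $\|S\|_F=\|(x^\top x')^\circ\|_\mu$ and $\|S_J\|_F=\|(\operatorname{tr}JJ'^\top)^\circ\|_\mu$. Eq. (18) follows from (15), (17) and (26).

Let $\ell\ge2$ and $k=k_{\ell-1}$. We have $\langle\rho^n\rangle\ge0$, $1-\rho^n\ge0$ and $\langle1-\rho\rangle\ge\tau$. Hence (15) and (17) give
$$
\begin{aligned}
|\bar x|^2&=\langle k(\rho)\rangle+O(N^{-1/2})\ge k(0)-O(N^{-1/2}),\\
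\operatorname{tr}S&=\langle k(1)-k(\rho)\rangle+O(N^{-1/2})\ge k'(0)\tau-O(N^{-1/2}),\\
\|S\|_F&\ge k'(0)\gamma-O(N^{-1/2}).
\end{aligned}
$$
The first two claims of (19) follow. Since $S$ is $N\times N$, we also have $\|S\|_F\ge\operatorname{tr}S/\sqrt N$, so $N^{-1/2}\le C\|S\|_F$ w.h.p. The third line then yields $\gamma\le C\|S\|_F$. ∎

### E. Proofs for Eqs. (20) and (21)

**The matrix $\Gamma$.** Apply Lemma 1 with the reference matrices and $t_a=\phi'(h_{j,a})\psi_j'(b_{j,a})$. Given the layers below $j$, these variables are independent and bounded. Their mean is $\mathbb E\phi'(|x_{j-1}|Z+b)\psi_j'(b)$.

This mean is a bounded function of $|x_{j-1}|$ that is smooth on $(0,\infty)$. By (15), it equals $\mathbb E\psi_j'(b)^2+O(N^{-1/2})$. Downward induction gives
$$
J_j\hat J_j^\top=\omega_jI_c+O(N^{-1/2}),\qquad\omega_j=\prod_{i=j}^L\mathbb E\psi_i'(b)^2>0,
$$
with $\omega_{L+1}=1$. Take $\Gamma=\hat J_\ell^\top/\omega_\ell$.

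**The vector $g$.** Take
$$
g=\frac{\psi_{\ell-1}(b_{\ell-1})}{\sqrt N\,\mathbb E\psi_{\ell-1}(b)^2}.
$$
Given the layers below $\ell-1$, the product $g^\top x$ is an average of $N$ independent terms. Their mean is Lipschitz in $|x_{\ell-2}|$ and equals 1 at $\sqrt{v_{\ell-2}}$. This proves the first part of (21). Since $\psi_{\ell-1}$ has linear growth, $|g|=O(1)$.

**The matrix $X$.** Put $\nu=\mathbb E\psi_\ell''(b)^2>0$ and
$$
Y=\frac{\operatorname{diag}\big(\psi_\ell''(b_\ell)\odot\hat P_\ell^\top e\big)\,W_\ell}{\nu\,\omega_{\ell+1}\sqrt N},\qquad X=Y-\Gamma e\,\bar x^\top.
$$
Let $w_a$ be the rows of $W_\ell$. Then
$$
JY\zeta=\frac{P_\ell\operatorname{diag}(t)\hat P_\ell^\top e}{\nu\,\omega_{\ell+1}N},\qquad t_a=\phi'(w_a^\top x+b_{\ell,a})\,\psi_\ell''(b_{\ell,a})\,w_a^\top\zeta.
$$
Given the layers below $\ell$, the $t_a$ are independent and have uniformly bounded moments. Decomposing $\zeta$ along $x$ shows that their mean is
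$$
\frac{x^\top\zeta}{|x|}\,\Phi(|x|),\qquad\Phi(r)=\mathbb E\,Z\phi'(rZ+b)\psi_\ell''(b),
$$
with the value zero when $x=0$.

The function $\Phi$ is bounded and smooth on $(0,\infty)$, and $\Phi(\sqrt{v_{\ell-1}})=\sqrt{v_{\ell-1}}\,\nu$. Thus $\Phi(|x|)=\nu|x|+O(N^{-1/2})$, and the mean of $t_a$ is $\nu\,x^\top\zeta+O(N^{-1/2})$. Lemma 1 now gives $JY\zeta=(x^\top\zeta)e+O(N^{-1/2})$. Subtracting $J\Gamma e\,\bar x^\top\zeta$ proves (21).

Finally, $Y$ is independent of the layers below $\ell$, and $\mathbb E|Yu|^2\le C|u|^2$ for fixed $u$. The conditional expectation of $\|YS\|_F^2$ given those layers is therefore at most $C\|S\|_F^2$. Markov's inequality and $\|\Gamma e\bar x^\top\|=O(1)$ give $\|XS\|_F\le C\|S\|_F$ w.h.p. ∎

### F. Proof for Eq. (22)

For $u\perp\mathbf 1$,
$$
u^\top Au=\min_t\sum_ip_i(u_i-t)^2\ge|u|^2\min_ip_i.
$$
On $\{|z|\le T\}$ we have $\min_ip_i\ge\exp(-2T)/c$. It remains to bound the $w$-weighted mass of $\{|z|>T\}$, which we split into two parts.

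On $\{|x_L|^2\le2v_L\}$, the probability over $V$ that $|z|>T$ is at most $2cv_L/T^2$. Since $w$ does not depend on $V$, this part has mass at most $\langle w\rangle/2$ with probability at least $1-4cv_L/T^2$.

By (15) and Hölder's inequality, $\mathbb E\langle w\mathbf 1_{|x_L|^2>2v_L}\rangle\le CN^{-3}$. The other part thus has mass at most $N^{-2}/2$ with probability at least $1-C/N$. Choose $T$ large in terms of $\delta$. ∎

### G. Proof for Eq. (8): Step 1, the Upper Bound

**Gauss–Newton part.** Put $Q=((x^\top x')^2)^\circ$. By (15) and (17), $\|Q\|_\mu=O(\eta)$. For $M_G=J^\top AJ$, Eqs. (24) and (26) give
$$
\operatorname{tr}(M_GM_G')=\operatorname{tr}\big(A\,JJ'^\top A'\,J'J^\top\big)=B_\ell(\rho)^2\operatorname{tr}(AA')+T,\qquad\|T\|_\mu=O(\eta).
$$
Insert this into (12). Since $Q$ does not depend on $V$, we may average $\operatorname{tr}(AA')$ over $V$ and use (26) again. This yields
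$$
\mathbb E\operatorname{tr}\big((G-K_G)^2\big)\le\mathbb E\big\langle\big(B_\ell(\rho)^2\alpha(\rho)\big)^\circ Q\big\rangle+C\eta^2\le C\eta^2. \tag{27}
$$
We used $Q=Q^\circ$ to center the first factor, and then applied (17) to the admissible function $B_\ell^2\alpha$. By (13), $\|G-K_G\|\le C\eta$ w.h.p.

**Residual part.** Let $T_j=\partial h_j/\partial h_\ell$, which satisfies $\|T_j\|=O(1)$. The chain rule gives
$$
R=\frac1{\sqrt N}\sum_{j=\ell}^LT_j^\top\operatorname{diag}\big(P_j^\top(p-q)\odot\phi''(h_j)\big)T_j.
$$
Given all parameters except $V$, the $cN$ entries of $P_j=VQ_j$ are centered Gaussians with variance at most $\|Q_j\|^2$. Their largest absolute value is thus $O(\sqrt{\log N})$. Since $\sum_i|p_i-q_i|\le2$,
$$
\|R\|=O\big(\sqrt{\log N/N}\big),\qquad\|H-G\|=O\big(\sqrt{\log N/N}\big). \tag{28}
$$
Apply (14) to $R$, and use (18) and $N^{-1/4}\le\sqrt\eta$:
$$
\|(H-K)-(G-K_G)\|=O\big(\sqrt{\eta\log N/N}\big)=O\big(\eta N^{-1/4}\sqrt{\log N}\big). \tag{29}
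$$
Hence $\|H-K\|\le C\eta$ w.h.p.

**Denominator.** Eqs. (15), (24) and (28) give $\|H\|=O(1)$. For $u\perp\mathbf 1$, let $U=\Gamma u\,\bar x^\top$, so that $\|U\|_F=O(1)|u|$. By (20) and (28), uniformly in $u$,
$$
H[U,U]=u^\top\langle(\bar x^\top x)^2A\rangle u+O\big(\sqrt{\log N/N}\big)|u|^2.
$$
We have $\langle(\bar x^\top x)^2\rangle\ge|\bar x|^4$. This is bounded below by (19) if $\ell\ge2$, and by hypothesis if $\ell=1$. Eq. (22) and the min–max principle give, w.h.p.,
$$
1/C\le\lambda_{c-1}(H)\le\|H\|\le C. \tag{30}
$$
The upper bound in (8) follows. ∎

### H. Proof for Eq. (8): Step 2, the Lower Bound

Put $F=\|S\|_F$. By (19), w.h.p. $F\ge\eta/C\ge N^{-1/2}/C$. Take
$$
U_1=\Gamma e\,g^\top,\qquad U_2=XS.
$$
By Proposition 6, $\|U_1\|_F\|U_2\|_F\le CF$ w.h.p.

Write $\beta=g^\top x$ and $\zeta=S(\beta x-\langle\beta x\rangle)$. The definitions of $G$ and $K_G$ give
$$
(G-K_G)[U_1,U_2]=\big\langle(J\Gamma e)^\top A\,JX\zeta\big\rangle.
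$$
For each sample, $\zeta$ is determined by the layers below $\ell$. Apply (20), and apply (21) to $\zeta/|\zeta|$ when $\zeta\ne0$. The integrand becomes
$$
(e^\top Ae)\,y^\top\zeta+\Xi\,|\zeta|,\qquad\Xi=O(N^{-1/2}).
$$

Since $\beta=1+O(N^{-1/2})$, we have $\zeta=Sy+S\xi$ with $\xi=O(N^{-1/2})$. Moreover, $\langle|Sy|^2\rangle=\operatorname{tr}S^3\le F^3$. The Cauchy–Schwarz inequality over the data therefore gives, w.h.p.,
$$
\langle|y^\top S\xi|\rangle\le CN^{-1/2}F^{3/2},\qquad\langle|\Xi|\,|\zeta|\rangle\le CN^{-1/2}F^{3/2}+CN^{-1}F.
$$

Now apply (22) with $w=y^\top Sy$, whose mean is $F^2$. We obtain, w.h.p.,
$$
(G-K_G)[U_1,U_2]\ge\frac{F^2-N^{-2}}{C}-CN^{-1/2}F^{3/2}-CN^{-1}F.
$$
Because $F\ge N^{-1/2}/C$, each subtracted term is at most a constant times $N^{-1/4}F^2$. For $N$ large, the right side is at least $F^2/(2C)$.

Dividing by $\|U_1\|_F\|U_2\|_F$ and enlarging $C$ gives $\|G-K_G\|\ge\eta/C$. Eqs. (29) and (30) complete the proof. ∎

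### I. Proof for Eq. (9)

The first claim is (30).

For the second, let $\|U\|_F=1$ and impose $\bar JU\bar x\in\operatorname{span}(\mathbf 1)$. This amounts to at most $c-1$ linear conditions. Since $A\mathbf 1=0$ and $A\preceq I$,
$$
G[U,U]\le\big\langle|JUy+(J-\bar J)U\bar x|^2\big\rangle\le2\sup_s\|J\|^2\|S\|+2c\|S_J\|\,|\bar x|^2=O(\eta).
$$
The min–max principle and (28) give the bound on $\lambda_c(H)$.

The Davis–Kahan theorem, in the form of [22], yields
$$
\|\Pi_H-\Pi_K\|\le\frac{2\sqrt{c-1}\,\|H-K\|}{\lambda_{c-1}(H)-\lambda_c(H)}.
$$
This proves the third claim when $\eta$ is below a suitable constant. For larger $\eta$, it follows from $\|\Pi_H-\Pi_K\|\le1$.

Finally, a unit eigenvector $U$ with eigenvalue $\lambda\ge1/C$ satisfies
$$
\lambda U=\langle MUx\rangle\bar x^\top+\langle MUx\,y^\top\rangle.
$$
The last term has Frobenius norm at most $\langle\|M\|^2|x|^2\rangle^{1/2}\|S\|^{1/2}=O(\sqrt\eta)$. ∎

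### J. Proof for Eq. (10)

Take $U=X(I-\bar xg^\top)$. Then $Ux'=X\zeta$, where
$$
\zeta=x'-(g^\top x')\bar x=y'+O(N^{-1/2}).
$$
This vector is determined by the layers below $\ell$. By (21), for all inputs $s,s'$, including $s'=s$,
$$
JUx'=(y^\top y')\,e+O(N^{-1/2}).
$$
It follows that
$$
G[U,U]=\langle|y|^4e^\top Ae\rangle+O(N^{-1/2}),\qquad K_G[U,U]\le2\|S\|_F^2+O(N^{-1}).
$$
Since $\langle|y|^4\rangle\ge(\operatorname{tr}S)^2$, Eqs. (18), (19) and (22) give (10). The statement about $\Lambda$ follows from (10) and the lower bound in (8). ∎

### K. Proof for Eq. (11)

Here $x=s$, $R=0$ and $\gamma=d^{-1/2}$, and (A2) holds with $\tau=1$. Write $B=B_1$, and assume $N\ge d$. By (22) with $w=1$, we have $\|\bar A\|\ge1/C$ w.h.p.

**Size of $K$.** We have $K=\bar M\otimes I/d$. Splitting $J=\bar J+(J-\bar J)$ gives
$$
\|\bar M\|^{1/2}\le\|\bar A\|^{1/2}\|\bar J\|+(c\|S_J\|)^{1/2}.
$$
By (26), $\bar J\bar J^\top=\langle B(\rho)\rangle I+O(d^{-1/2})$. Since $\langle\rho\rangle=0$, $\langle\rho^2\rangle=1/d$ and $B(1)=1$, we have $\langle B(\rho)\rangle\le B(0)+1/d$. Together with (18), this yields w.h.p.
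$$
d\,\|K\|\le B(0)\|\bar A\|\,(1+Cd^{-1/4}). \tag{31}
$$

**Size of $H-K$.** Let $\pi_d$ be the uniform law on the unit sphere. For a unit vector $a\in\mathbb R^c$, put
$$
U_a=\int J(u)^\top a\,u^\top\,d\pi_d(u),\qquad\chi=\int u_1B(u_1)\,d\pi_d(u).
$$
Admissibility gives $\chi\ge B'(0)/d$. By symmetry, $\int B(s^\top u)\,u\,d\pi_d(u)=\chi s$.

Fix $d$ and let $N\to\infty$. For $\pi_d$-almost every $u$ we have $|s^\top u|<1$. Hence (16), (24) and dominated convergence give
$$
J(s)U_as'=\chi\,(s^\top s')\,a+o(1),\qquad\|U_a\|_F^2=\chi+o(1).
$$
These errors tend to zero in every moment, uniformly in $s$ and $s'$. They are linear or quadratic in $a\in\mathbb R^c$, so their suprema over unit $a$ also tend to zero. We may therefore take $a$ to be a leading eigenvector of $\bar A$.

The average of $(s^\top s')^2$ over $s'$ is $1/d$. Thus
$$
H[U_a,U_a]=\chi^2\|\bar A\|+o(1),\qquad K[U_a,U_a]=\chi^2\|\bar A\|/d+o(1).
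$$
Dividing the difference by $\|U_a\|_F^2$ gives, with an error that tends to zero in probability,
$$
d\,\|H-K\|\ge B'(0)(1-1/d)\|\bar A\|-o(1).
$$
Comparison with (31) proves the first inequality in (11), because $\theta_L=B'(0)/B(0)$. The second follows from $\|H\|\le\|K\|+\|H-K\|$. ∎

## References

[1] Y. Wu, X. Zhu, C. Wu, A. Wang, R. Ge, Dissecting Hessian: Understanding common structure of Hessian in neural networks, arXiv:2010.04261.

[2] J. Martens, R. Grosse, Optimizing neural networks with Kronecker-factored approximate curvature, ICML (2015).

[3] Y. Omae, K. Sakai, Y. Kakimoto, M. Sasaki, Y. Sakai, H. Takahashi, Wolkowicz-Styan upper bound on the Hessian eigenspectrum for cross-entropy loss in nonlinear smooth neural networks, arXiv:2604.10202 (2026).

[4] H. Wolkowicz, G. P. H. Styan, Bounds for eigenvalues using traces, Linear Algebra and its Applications 29 (1980) 471–506.

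[5] T. Heskes, On "natural" learning and pruning in multilayered perceptrons, Neural Computation 12 (2000).

[6] A. Botev, H. Ritter, D. Barber, Practical Gauss-Newton optimisation for deep learning, ICML (2017).

[7] H. Ritter, A. Botev, D. Barber, A scalable Laplace approximation for neural networks, ICLR (2018).

[8] V. Papyan, Traces of class/cross-class structure pervade deep learning spectra, Journal of Machine Learning Research 21 (2020).

[9] R. Karakida, K. Osawa, Understanding approximate Fisher information for fast convergence of natural gradient descent in wide neural networks, NeurIPS (2020).

[10] F. Benzing, Gradient descent on neurons and its link to approximate second-order optimization, ICML (2022).

[11] D. Morwani, I. Shapira, N. Vyas, E. Malach, S. Kakade, L. Janson, A new perspective on Shampoo's preconditioner, arXiv:2406.17748 (2024).

[12] R. Karakida, S. Akaho, S. Amari, Universal statistics of Fisher information in deep neural networks: Mean field approach, AISTATS (2019).

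[13] R. Karakida, S. Akaho, S. Amari, Pathological spectra of the Fisher information metric and its variants in deep neural networks, arXiv:1910.05992.

[14] Z. Dong, Y. Zhang, et al., Towards quantifying the Hessian structure of neural networks, arXiv:2505.02809 (2025).

[15] Y. Zhang, On the principles behind neural network optimizers, arXiv:2608.16760 (2026).

[16] A. Gretton, O. Bousquet, A. Smola, B. Schölkopf, Measuring statistical dependence with Hilbert-Schmidt norms, ALT (2005).

[17] Y. Cho, L. Saul, Kernel methods for deep learning, NeurIPS (2009).

[18] A. Daniely, R. Frostig, Y. Singer, Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity, NeurIPS (2016).

[19] S. Arora, S. Du, W. Hu, Z. Li, R. Salakhutdinov, R. Wang, On exact computation with an infinitely wide neural net, NeurIPS (2019).

[20] G. Yang, Tensor programs II: Neural tangent kernel for any architecture, arXiv:2006.14548 (2020).

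[21] N. El Karoui, The spectrum of kernel random matrices, Annals of Statistics 38 (2010) 1–50.

[22] Y. Yu, T. Wang, R. J. Samworth, A useful variant of the Davis–Kahan theorem for statisticians, Biometrika 102 (2015) 315–323.
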